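# OPTIMAL t-SNE AT LINEAR PERPLEXITY NEEDS MORE SAMPLES THAN PCA: A LARGE-DIMENSIONAL ANALYSIS OF TWO GAUSSIAN CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symmetric SNE and t-SNE are used to look for clusters in noisy data, but little is known about how faint a cluster they can show. We study the planar global minimizers of their costs for $n$ samples of the balanced mixture $\mathcal N(\pm\mu,I_p)$, with $\|\mu\|$ fixed and $n,p$ large and proportional. PCA detects the clusters as soon as $n\|\mu\|^4/p>1$. We prove that, for every perplexity proportional to $n$, there is a range strictly above this threshold in which every global minimizer gives the two clusters asymptotically the same distribution, at the scale of the picture. For $n=p$ and perplexity $n/100$, this range contains $1<\|\mu\|^2\le 7.6$.

For wide bandwidths, we show that half of the points collapse to the center, and that at least twice as many samples are needed as for PCA.

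***Index Terms***— dimensionality reduction, t-SNE, phase transition, random matrix theory, quiet planting

## 1. INTRODUCTION

Stochastic neighbor embedding (SNE) [1] and t-SNE [2] draw a dataset in the plane by minimizing a non-convex cost. Suppose the data contain two clusters that principal component analysis (PCA) can detect. Does the best possible t-SNE picture show them?

Séjourné, Couillet and Comon [3] proposed to study SNE when the sample size $n$ and the dimension $p$ are proportional and the cluster means have bounded norm. They treated symmetric SNE on noiseless clusters, compared two normalizations of the affinities, and left open both noisy data and t-SNE. Auffinger and Fletcher [4] obtained a large-sample limit in fixed dimension, at perplexity proportional to $n$, and asked how strong a signal must be to become visible.

Existing guarantees [5, 6, 7] mainly concern the early exaggeration phase on well-separated clusters. For Gaussian mixtures, [6] requires a separation of order at least $p^{1/4}$. On the negative side, Li and Mossel [8] prove that, at fixed bandwidth, optimal embeddings of nearly equidistant points have small diameter. They note that clusters might still be visible after zooming in. Sensitivity to an adversarial point is shown in [9], and [10] observes empirically that the radius in a t-SNE plot records how central a point is in the data. To our knowledge, no earlier result locates the optimal embedding relative to the PCA threshold [11], which for two clusters is also the information-theoretic threshold [12].

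For two balanced isotropic Gaussian clusters and planar global minimizers, we prove the following.

- At every perplexity $\rho n$ with $0<\rho<1$, symmetric SNE and t-SNE miss the clusters on a range strictly above the PCA threshold, even after the picture is rescaled to unit size. The ratio of required sample sizes has an explicit lower bound, which diverges as $\rho\to0$.
- For wide bandwidths, this ratio is at least two. The radius of each embedded point is an explicit function of the norm of its data point, and half of the radii vanish.
- At the bandwidth of [3], these facts hold for both normalizations, and a large enough constant signal does make the clusters visible.

The proofs use two known ideas. The nonlinear part of an inner-product kernel behaves spectrally like independent noise [13], which degrades spectral clustering [14]. Exponentially likely properties of a null model transfer to a "quietly planted" model [15, 16]. Our main construction combines them: it alters pure noise, almost undetectably, so that its SNE cost imitates that of a detectable mixture.

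Section 2 defines the model. Section 3 states and proves the results.

## 2. PROBLEM FORMULATION

For an $n\times n$ array $T$, let $\langle T\rangle$ be the average of $T_{ij}$ over $i\ne j$, and $\langle T\rangle_i$ the average over $j\neq i$. Products and functions of arrays are entrywise, except for the matrix computations in Section 3.6. We write $\operatorname{av}$ for $\frac1n\sum_i$, and $x^\pm$ for positive and negative parts. "Whp" means with probability tending to one.

### 2.1. The SNE and t-SNE costs

Let $F_{ij}(\beta)=\exp(-\beta\|x_i-x_j\|^2/(2\sqrt p))$ and $P_{ij}=(R_{ij}+R_{ji})/(2n(n-1))$, where

$$R_{ij}=\begin{cases}F_{ij}(b_n)/\langle F(b_n)\rangle&\text{(MN)}\\ F_{ij}(b_n)/\langle F(b_n)\rangle_i&\text{(RMNS)}\\ F_{ij}(\beta_i)/\langle F(\beta_i)\rangle_i&\text{(PERP).}\end{cases}$$

MN and RMNS are the matrix and row normalizations of [3], and there we set $\beta_i=b_n$. PERP is the standard calibration [2], in which $\beta_i$ gives row $i$ a prescribed perplexity $K<n-1$. In this case we define $b_n$ by

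$$\langle R\log R\rangle_i=\log\frac{n-1}{K}=:\frac34 b_n^2 .$$

An embedding $Y=(y_1,\dots,y_n)$ in $\mathbb R^2$ has cost $\mathrm{KL}(P\|Q)$, where $Q_{ij}\propto g(\|y_i-y_j\|^2)$ is normalized over all pairs $i\ne j$. The output kernel is $g(x)=e^{-x}$ (symmetric SNE) or $g(x)=1/(1+x)$ (t-SNE). We put $\ell=-\log g$.

### 2.2. The large dimensional setting

Let $x_i=s_i\mu+z_i$, with independent uniform signs $s_i$ and independent $z_i\sim\mathcal N(0,I_p)$. We assume throughout that

$$\|\mu\|^2=\lambda>0,\qquad n/p\to\alpha\in(0,\infty),\qquad 0<b_n\to b\in[0,\infty).$$

For MN we also assume $b_n\sqrt{\log n}\to0$. The Gaussian kernel of [3] corresponds to $b_n=p^{-1/2}$. Perplexity $K\sim\rho n$ corresponds to $e^{b^2}=\rho^{-4/3}$.

Let $\pi_+$ and $\pi_-$ be the empirical laws of the embedded points of the two clusters. We measure their visibility by

$$\operatorname{sep}(Y)=\frac{W_1(\pi_+,\pi_-)}{(\operatorname{av}\|y_i-\bar y\|^2)^{1/2}},$$

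where $W_1$ is the Wasserstein distance and $\bar y=\operatorname{av}y_i$.

The squared correlation between $s$ and the first principal component tends to $(\alpha\lambda^2-1)^+/(\alpha\lambda(1+\lambda))$ [11]. The PCA plot therefore has separation bounded away from zero whenever $\alpha>\lambda^{-2}$.

## 3. MAIN RESULTS

### 3.1. Failure above the PCA threshold

Put $\nu_b=(e^{b^2}-1-b^2)/b^2$, with $\nu_0=0$.

**Theorem 1.** *In the setting of Section 2, global minimizers exist whp. There is a constant $\theta_b<1$ depending only on $b$, with $\theta_0=1/2$, such that if*

$$\theta_b\,\alpha<\max\Big\{\frac1{\lambda^2},\ \frac{\nu_b}{(1+\lambda)^2}\Big\},\tag{1}$$

*then the supremum of $\operatorname{sep}(Y)$ over all global minimizers tends to $0$ in probability.*

Thus the optimal embedding needs at least

$$\frac1{\theta_b}\max\Big\{1,\ \nu_b\frac{\lambda^2}{(1+\lambda)^2}\Big\}$$

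times as many samples as PCA. At perplexity $n/100$ we have $\nu_b>74$, which gives the range stated in the abstract.

The two factors have different causes. The factor $\theta_b$ comes from hubs [17], the points of small norm, whose positions are dictated by their norms. The factor $\nu_b$ comes from the nonlinearity of the input kernel.

### 3.2. Wide bandwidths

Let $\iota=1$ for MN and $\iota=0$ otherwise, and put

$$r_i=\|x_i\|,\qquad t_i=\frac{r_i^2-p}{\sqrt{2p}},\qquad \kappa=\frac{1+\iota}{2\sqrt2}.$$

**Theorem 2.** *(i) If $b=0$, then for every $\lambda$, uniformly over global minimizers,*

$$\operatorname{av}\Big(\frac{\|y_i-\bar y\|^2}{b_n}-\kappa t_i^+\Big)^2\to0\quad\text{in probability.}$$

*(ii) For MN or RMNS with $b_n=p^{-1/2}$, there are $\lambda_1,c>0$, depending only on $\alpha$, such that for $\lambda>\lambda_1$, whp every global minimizer has $\operatorname{sep}(Y)\ge c$.*

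The $t_i$ are asymptotically standard Gaussian, so half of the points collapse to the center. With noise, the two normalizations compared in [3] produce the same radial profile, up to scale.

To prove Theorem 1, we compare the data with noise having the same norms. We show that the true minimizer is nearly optimal for this noise, and that the set of such near-minimizers is too small to correlate with independent labels.

### 3.3. Affinities and compactness

Rotate so that $\mu=\sqrt\lambda e_1$, and write $x_i=(\xi_i,z_i^\circ)$ with $\xi_i=\sqrt\lambda s_i+z_{i1}$. To a matrix $V$ with rows $v_i$ we associate the dataset $(r_iv_i/\|v_i\|)_i$. Its affinities are $R_{ij}\propto e^{\beta_iG_{ij}}$, where

$$G_{ij}=\Gamma_{ij}-\frac{t_j+\iota t_i}{\sqrt2},\qquad \Gamma(V)_{ij}=\frac{r_ir_j}{\sqrt p}\,\frac{v_i\cdot v_j}{\|v_i\|\|v_j\|}.$$

Set $y_i=\sqrt{b_n}\,u_i$, $k_{ij}=\ell(\|y_i-y_j\|^2)/b_n$ and $A=(R-1)/b_n$. Up to an additive constant, the cost is $b_n^2$ times

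$$\Lambda_V(u)=b_n^{-2}\big(\langle R\,b_nk\rangle+\log\langle e^{-b_nk}\rangle\big),\qquad \Lambda_V(0)=0 .$$

Let $V^\circ$ have rows $\chi_iz_i^\circ/\|z_i^\circ\|$, with fresh independent $\chi_i^2\sim\chi^2_{p-1}$. This is a standard Gaussian matrix, independent of $(r,\xi,s)$. By symmetry, $s$ is independent of $(r,V^\circ)$. Write $\Gamma^\circ=\Gamma(V^\circ)$ and $\Lambda_\circ=\Lambda_{V^\circ}$. For the data matrix $X$, Gaussian tail bounds give, whp and uniformly in $i\neq j$,

$$\sqrt p\,(\Gamma(X)-\Gamma^\circ)_{ij}=\xi_i\xi_j+o(1).\tag{2}$$

If $\max|f_i|\le\log n$, the same holds for the matrix $[f,V^\circ]$, with $f$ in place of $\xi$.

Call a symmetric array $\Gamma$ *close* if $\max_{i\ne j}|\Gamma-\Gamma^\circ|_{ij}\le n^{-1/3}$. Let $\Psi_i(\beta)=\log\langle e^{\beta G}\rangle_i$. Call $\Gamma$ *regular* if, for all $i$,

$$\langle e^{40(b+1)|G|}\rangle_i\le C_1,\qquad 1\le\Psi_i''\le3\ \text{ on }[0,2(b+1)],$$

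where $C_1=C_1(b)$ is large. For MN, the whole array counts as one row in this definition and in Lemma 4.

The PERP equation reads $\int_0^{\beta_i}x\Psi_i''(x)\,dx=\frac34b_n^2$. Regularity therefore implies $\beta_i\le2b_n$ and $|A_{ij}|\le Ce^{3(b+1)|G_{ij}|}$. In the next two lemmas, the constants $c,C$ depend only on $b$.

**Lemma 1.** *Whp, every close array is regular and satisfies, uniformly in $i\ne j$,*

$$\beta_i=b_n(1+o(1)),\qquad \log R_{ij}=b_nG_{ij}-\tfrac{3+\iota}4b_n^2+O(b_nn^{-1/5}).\tag{3}$$

*Moreover, with $\bar R=(R+R^T)/2$,*

$$\langle\bar R\rangle_i\ge\tfrac13,\qquad\langle\bar R^2\rangle_i\le C\langle\bar R\rangle_i^2,\qquad\langle1/R\rangle_i\le C.\tag{4}$$

*Proof.* Whp all $|t_i|$ and $|\Gamma_{ij}|$, $i\neq j$, are $O(\sqrt{\log n})$. Take $\iota=0$. Up to $O(n^{-1/3})$,

$$G_{ij}=\big(z_i^\circ\cdot z_j^\circ-(\|z_j^\circ\|^2-p)/2\big)/\sqrt p .$$

Given $z_i^\circ$, the right side is i.i.d. in $j$. A Gaussian integral shows that its log-Laplace transform is $\frac34\beta^2+O(n^{-1/3})$, locally uniformly and with its derivatives.

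Apply the Marcinkiewicz–Zygmund inequality with a high moment, and take a union bound over the rows and a fine grid of $\beta$. This shows that $\Psi_i-\frac34\beta^2$ and its first two derivatives are $O(n^{-1/4})$ on compact sets. Regularity and (3) follow. For MN, also averaging over $t_i$ replaces $\frac34$ by $1$.

For MN, $R_{ij}\to1$ uniformly, which gives (4). Otherwise, each row of $R$ has mean one, bounded second moment and bounded inverse moment. By (3), column $i$ is a multiple of $(1+o(1))e^{b_n\Gamma_{ij}}$, whose first two moments in $j$ lie in $[c,C]$. This gives (4). □

**Lemma 2.** *Whp, $\Lambda_X$ attains its minimum. Every centered minimizer satisfies $Z:=\langle e^{-b_nk}\rangle\ge c_0$ and belongs to*

$$\mathcal U=\{u:\ \operatorname{av}u_i=0,\ \ b_n\max_i\|u_i\|^2\le C_0,\ \ \operatorname{av}\|u_i\|^8\le C_0\},$$

*where $c_0,C_0>0$ depend only on $b$.*

*Proof.* Consider any embedding with $\Lambda_X\le0$, and write $\ell_{ij}=b_nk_{ij}$.

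*Lower bound on $Z$.* Let $\phi(x)$ be the fraction of pairs with $e^{\ell_{ij}}\le x$. Then $Z=\int_1^\infty\phi(x)x^{-2}dx$ and $\phi(x)\le xZ$. With $x_1=2/Z$, Cauchy–Schwarz gives

$$0\ge\int_1^{x_1}\big(1-C\sqrt{\phi(x)}\big)\frac{dx}x+\log Z\ge\log2-C\int_1^{x_1}\sqrt{\min(xZ,\phi(x_1))}\,\frac{dx}x .$$

The last integral is at most $\sqrt{\phi(x_1)}\,(2+\log(2/\phi(x_1)))$. Hence $\phi(x_1)\ge c$.

The condition $e^{\ell_{ij}}\le x$ means $\|y_i-y_j\|^2\le d(x)$, where $d(x)=\log x$ or $x-1$. For $3\le x\le x_1$ we have $d(x_1)/d(x)\le2x_1/x$. Tile the plane by squares of diameter $\sqrt{d(x)}$, and let $n_a$ count the points in square $a$. Each square is within distance $\sqrt{d(x_1)}$ of at most $Cx_1/x$ squares. Therefore

$$n(n-1)\phi(x_1)\le C\frac{x_1}{x}\sum_an_a^2\le C\frac{x_1}x\big(n(n-1)\phi(x)+n\big).$$

If $x_1\ge3J$, integrating over $[x_1/J,x_1]$ gives $2=x_1Z\ge c\log J-J/(n-1)$. This fails for a large fixed $J$ and large $n$. So $Z\ge c_0$.

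*Diameter.* Now $\langle R\ell\rangle\le-\log Z\le C$. By (4) and Cauchy–Schwarz, some row has $\langle\sqrt\ell\rangle_i\le C$. Put that point at the origin. By Markov's inequality and (4), a ball of constant radius $\varrho_0$ carries at least $3/4$ of the mass of every row of $\bar R$.

As in [8], move a farthest point $y_i$, of norm $\varrho>\varrho_0$, to the origin. The cost changes by at most

$$\frac2n\Big[\langle\bar R\rangle_i\Big(\ell(\varrho_0^2)+\tfrac14\ell(\varrho^2)-\tfrac34\ell((\varrho-\varrho_0)^2)\Big)+\frac1{c_0}\Big],$$

which is negative for $\varrho\ge C$. Finitely many such moves bring the embedding into a fixed ball. So minimizers exist, and all have bounded diameter.

*Moments.* Take a centered minimizer and let $\varphi(x)=e^{-x}-1+x$. Since $\ell_{ij}$ is bounded and $\langle A\rangle=0$,

$$0\ge\Lambda_X=\langle Ak\rangle+b_n^{-2}\log\big(1+\langle\varphi(\ell-\langle\ell\rangle)\rangle\big)\ge-C\sqrt{\operatorname{Var}k}+c\operatorname{Var}k .$$

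Hence $\operatorname{Var}k\le C$.

Among any four points of the plane, the largest squared distance is at least twice the smallest. Thus $\max k\le C(\max k-\min k)$ on every quadruple. Averaging gives $\langle k^2\rangle\le C$. It follows that $\operatorname{av}\|u_i\|^4\le C$ and $1-Z\le Cb_n$.

Finally, move any $y_i$ to the origin, and let $\ell'$ denote the new values. Minimality and concavity of the logarithm give

$$0\le\big\langle(\bar R-1/Z)(\ell'-\ell)+(\varphi(\ell')-\varphi(\ell))/Z\big\rangle_i .$$

Divide by $b_n^2$ and apply Cauchy–Schwarz to obtain

$$\|u_i\|^4\le C\langle k^2\rangle_i\le C\big(1+\langle(A+A^T)^2\rangle_i\big).$$

Squaring and averaging bounds the eighth moment. □

We use two further conventions.

**Weak equivalence.** An array or vector is *tame* if each of its empirical moments is bounded in probability. For tame arrays, write $T\simeq T'$ if

$$\sup_{f,f'\in[-1,1]^n}|\langle(T-T')_{ij}f_if'_j\rangle|\to0\quad\text{in probability.}$$

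By truncation, this relation survives multiplication by $f_if'_j$ for arbitrary tame vectors. If $T\simeq0$, then $\operatorname{av}|\langle T\rangle_i|\to0$. Also $\langle Tk\rangle\to0$ uniformly over $u$ with bounded eighth moment: truncate $u$, and approximate $k_{ij}$ by a polynomial in $(u_i,u_j)$.

Suppose $T$ has zero diagonal, bounded fourth moments, and a law invariant under relabeling the points. The four-cycle criterion (compare [18]) is

$$\mathbb E\,T_{12}T_{32}T_{34}T_{14}\to0\quad\Longrightarrow\quad\|T\|_{\rm op}=o_P(n).\tag{5}$$

It follows from $\|T\|_{\rm op}^4\le\operatorname{tr}(TT^T)^2$. Any finitely many entries $\Gamma^\circ_{ij}$, $i<j$, converge to independent copies of $N\sim\mathcal N(0,1)$. By truncation and (5), $\phi(\Gamma^\circ)\simeq\mathbb E\phi(N)$ for continuous $\phi$ of at most exponential growth. Then (3) gives, for close arrays,

$$R_{ij}\simeq w(t_j),\quad w(t):=e^{-bt/\sqrt2-b^2/4},\qquad\text{and}\qquad A_{ij}\simeq-\frac{t_j+\iota t_i}{\sqrt2}\ \text{ if }b=0.\tag{6}$$

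Put $W(t,t')=(w(t)+w(t'))/2$ and

$$\mathcal Q_f(u)=\langle f_if_j\,W(t_i,t_j)\,k_{ij}\rangle .$$

**Limit laws.** We check convergence in probability along subsequences. We may thus assume that countably many such convergences hold almost surely, fix an outcome, and extract a subsequence along which the empirical law of $(t_i,u_i,s_i,\dots)$ converges. Its limit is a *limit law*, with expectation $\mathsf E$.

Under a limit law, $t$ is standard Gaussian and independent of $(s,\xi)$ and of any auxiliary variables built from them. Indeed, $t_i$ is within $o(1)$ of a function of $z_i^\circ$. For tame $f$ and $u\in\mathcal U$, $\mathcal Q_f(u)$ converges to the corresponding double integral. Consequently,

$$\lim\mathcal Q_f(u)\ \text{ depends on $f$ only through }\ \mathsf E[f\mid t,u].\tag{7}$$

All optimizers below are chosen measurably.

### 3.4. The positions of the hubs

*Proof of Theorem 2(i).* Let $u$ be centered with bounded eighth moment. Put $D_{ij}=\|u_i-u_j\|^2$, $\Sigma=\operatorname{av}u_iu_i^T$ and $\bar t_i=t_i-\operatorname{av}t_j$. Taylor's formula gives

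$$\Lambda_X(u)=\langle AD\rangle+\tfrac12\operatorname{Var}D+O(b_n).\tag{8}$$

Direct expansion gives $\operatorname{Var}D=2\operatorname{Var}\|u_i\|^2+4\|\Sigma\|_F^2+O(1/n)$. Using (6) and completing the square,

$$\Lambda_X(u)+\kappa^2\operatorname{av}(\bar t_i^+)^2=\operatorname{av}\big[(\|u_i\|^2-\kappa\bar t_i^+)^2+2\kappa\bar t_i^-\|u_i\|^2\big]+2\big\|\Sigma-\tfrac12(\operatorname{tr}\Sigma)I_2\big\|_F^2+o_P(1).\tag{9}$$

The explicit terms on the right are nonnegative. They are $O_P(1/n)$ for the centered version $u^\star$ of

$$\sqrt{\kappa\bar t_i^+/2}\;(s_i,s_i'),$$

where the $s_i'$ are fresh signs. They therefore tend to zero at every minimizer. □

**Lemma 3.** *There is $t_0=t_0(b)$, with $t_0(0)=0$, such that under every limit law of centered minimizers, $\mathsf E\|u\|^2>0$ and $u$ is a function of $t$ on $\{t<t_0\}$.*

*Proof.* For $b=0$, use Theorem 2(i). Let $b>0$, and let $\pi$ be a limit law of $(t_i,y_i)$. Any law with standard Gaussian $t$-marginal and bounded $y$ is a limit of empirical laws of some $(t_i,y_i')$. By (6), $\pi$ therefore minimizes among such laws

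$$\mathcal M(\pi)=\iint W\ell\,d\pi\,d\pi+\log Z,\qquad Z=\iint g\,d\pi\,d\pi .$$

Take $y=\pm\sqrt\varepsilon\,e_1\mathbf 1_{t>0}$ with a random sign. Its cost is $\varepsilon\,\mathbb E[(w(N)-1)\mathbf 1_{N>0}]+O(\varepsilon^2)$, which is negative for small $\varepsilon$. So $\pi$ is not collapsed to a point.

Define $t_0$ by $w(t_0)=1/c_0$, and suppose that $y$ is not a function of $t$ on $\{t<t_0\}$. Draw $y,y'$ independently given $t$. The law of $(t,y,y')$ then has a support point $(t_*,y_*,y_*')$ with $t_*<t_0$ and $d=\|y_*-y_*'\|^2>0$.

Restrict this law to a small neighborhood of that point, of mass $m$. Let $\eta$ be the difference between its $(t,y)$-marginal and its $(t,y')$-marginal. Both $\pi\pm\eta$ are admissible laws. By concavity of the logarithm, as the neighborhood shrinks,

$$\frac{\mathcal M(\pi+\eta)+\mathcal M(\pi-\eta)}2-\mathcal M(\pi)\le\iint\Big(W\ell+\frac gZ\Big)d\eta\,d\eta=2m^2\Big[\frac{1-g(d)}Z-w(t_*)\ell(d)+o(1)\Big].$$

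This is negative, since $1-g\le\ell$ and $w(t_*)>1/Z$. That contradicts minimality. □

We define $\theta_b=\mathbb P(N\ge t_0)$.

### 3.5. Perturbation and concentration of the cost

**Lemma 4.** *(a) The costs $\Lambda,\Lambda'$ of two regular arrays satisfy $\sup_{\mathcal U}|\Lambda-\Lambda'|\le C\langle(\Gamma-\Gamma')^2\rangle^{1/2}$.*

*(b) Let $\Gamma(V)$ be close whp, and let $E=\sqrt p\,(\Gamma(V)-\Gamma^\circ)$ be tame. Let $f$ be a tame vector with $\mathsf E[f\mid t]=0$ under every limit law. Suppose that, for some constant $c'$,*

$$e^{b\Gamma^\circ-b^2/2}E\simeq f_if_j,\qquad\Gamma^\circ e^{b\Gamma^\circ}E\simeq c'f_if_j .$$

*Then $\sup_{\mathcal U}|\sqrt p\,(\Lambda_V-\Lambda_\circ)-\mathcal Q_f|\to0$ in probability.*

*Proof.* Along a segment $\Gamma+\tau\Delta$, differentiating the constraints on $R$ gives

$$\partial_\tau\log R_{ij}=\beta_i(\Delta-\Pi\Delta)_{ij}.$$

Here $\Pi$ projects row $i$, orthogonally in $L^2(R_{i\cdot})$, onto the constants (MN, RMNS) or onto the span of $1$ and $G_{i\cdot}$ (PERP). While the exponential moment stays bounded and $\Psi_i''\ge1/2$,

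$$|(\Pi\Delta)_{ij}|\le C(1+|G_{ij}|)\big(|\langle R\Delta\rangle_i|+|\langle RG\Delta\rangle_i|\big).\tag{10}$$

(a) Let $\Delta=\Gamma'-\Gamma$ and $\delta_i=\langle\Delta^2\rangle_i^{1/2}$. The exponential moment bound persists along the segment by convexity. If $\delta_i$ is below a small constant, Cauchy–Schwarz keeps $\Psi_i''\ge1/2$. Since $Rk\le k+C|A|$ on $\mathcal U$, integration gives

$$|\langle(A'-A)k\rangle_i|\le C\delta_i\,(1+\langle k^2\rangle_i)^{1/2}.$$

For the other rows, this bound follows from the second moments of $A$ and $A'$. Average over $i$, using $\Lambda'-\Lambda=\langle(A'-A)k\rangle$.

(b) We have

$$\sqrt p\,(\Lambda_V-\Lambda_\circ)=\int_0^1\big\langle(\beta_i/b_n)\,R\,(E-\Pi E)\,k\big\rangle\,d\tau ,$$

and (3) holds along the whole segment. The hypotheses give $RE\simeq w(t_j)f_if_j$. They also show that $RGE$ is equivalent to $f_if_j$ times a function of $t_j$.

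Since $\mathsf E[f\mid t]=0$, the row averages of both arrays vanish in empirical mean. By (10) and Hölder's inequality, the term containing $\Pi E$ vanishes. The remaining term is $\mathcal Q_f+o_P(1)$, because $k$ is symmetric. □

By (2), part (b) applies to $X$ with $f=\xi$. It also applies to the matrices $[f,V^\circ]$ used below. Define

$$\Phi(V)=\min_{\mathcal U}\Lambda_V,\qquad\mathcal E(u)=\sqrt p\,\big(\Lambda_\circ(u)-\Phi(V^\circ)\big).$$

Thus $\mathcal E\ge0$ on $\mathcal U$.

Call a random matrix $\tilde V$ *quiet* if $\mathbb P(\tilde V\in\mathcal B_r)\to0$ for every $c>0$ and every measurable family of sets $\mathcal B_r$ of standard Gaussian measure at most $e^{-cn}$.

**Lemma 5.** *Let $\tilde V$ be quiet, with $p-1$ or $p$ columns. Suppose that whp $\Gamma(\tilde V)$ is close, $\|\tilde V\|_{\rm op}\le C\sqrt p$, and all rows have norm at least $\sqrt p/2$. Then $\Phi(\tilde V)\ge\Phi(V^\circ)-o_P(p^{-1/2})$.*

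*Proof.* Let $V'$ be $V^\circ$ or $[\zeta^0,V^\circ]$, whichever has the size of $\tilde V$. Here $\zeta^0$ is a fresh standard Gaussian vector.

Let $\mathcal A_r$ be the set of matrices with regular $\Gamma$ that obey the two norm bounds, with $C$ large. Whp $r$ satisfies $\max r_i\le2\sqrt p$, and $\mathcal A_r$ has Gaussian measure at least $0.9$. For $V_1,V_2\in\mathcal A_r$ we then have $\|\Gamma(V_1)-\Gamma(V_2)\|_F\le C\|V_1-V_2\|_F$. By Lemma 4(a), $\Phi$ is $C/n$-Lipschitz on $\mathcal A_r$.

Let $m_r$ be the median of $\Phi$ on $\mathcal A_r$. By Gaussian isoperimetry, the set

$$\{V\in\mathcal A_r:\ |\Phi(V)-m_r|>\delta/\sqrt p\}$$

has measure at most $e^{-c\delta^2n}$ for large $n$. Both $V'$ and $\tilde V$ lie in $\mathcal A_r$ and avoid this set whp. Hence $\Phi(\tilde V)=\Phi(V')+o_P(p^{-1/2})$.

It remains to treat $V'=[\zeta^0,V^\circ]$. Choose its minimizer $u\in\mathcal U$ as a function of $(r,V'V'^T)$. For $|\phi|\le1$, exchangeability of the columns gives

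$$\mathbb E\big(\operatorname{av}\zeta_i^0\phi(t_i,u_i)\big)^2\le\frac{\mathbb E\|V'\|_{\rm op}^2}{pn}\to0 .$$

By (7), $\mathcal Q_{\zeta^0}(u)\to0$. Lemma 4(b) now gives $\Phi(V')=\Lambda_\circ(u)+o_P(p^{-1/2})$, which proves the claim. □

### 3.6. Hiding the signal

Let $(s_i,\zeta_i,\zeta_i')$ be i.i.d. triples with independent components, where $\zeta_i$ and $\zeta_i'$ are standard Gaussian. Each triple is built from $(s_i,z_{i1})$ and fresh randomness. For an interval $\mathcal I$ and constants $a,a'$, set

$$h_i=(as_i+a'\zeta_i')\mathbf 1_{t_i\in\mathcal I},\qquad\sigma^2=a^2+a'^2,\qquad\theta=\mathbb P(N\in\mathcal I).$$

**Proposition 1.** *We have $\inf_{\mathcal U}(\mathcal E+\mathcal Q_f)\ge-o_P(1)$ in each of the following cases:*

*(a) $f=h+\zeta$ and $\theta\alpha\sigma^4<1$;*

*(b) $f=h$ and $\theta\alpha\sigma^4<\nu_b$.*

*Proof.* It suffices to construct a matrix $\tilde V$ satisfying the hypotheses of Lemma 5, and those of Lemma 4(b) with this $f$.

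**Step 1: a criterion for quietness.** Let $\mathbb P'$ be the law under which the $r_i^2$ are i.i.d. $\chi^2_{p-1}$, independent of $s$, $\xi$, $V^\circ$ and the auxiliary variables. Under $\mathbb P$, it is the variables $r_i^2-\xi_i^2$ that have this property.

Whp all $|\xi_i|$ and $|t_i|$ are at most $\log n$. In this range, the logarithm of the $\chi^2_{p-1}$ density has slope $O(\log n/\sqrt p)$. So $\mathbb P\le e^{o(n)}\mathbb P'$ on this event.

Suppose that under $\mathbb P'$, given $(r,h)$, the matrix $\tilde V$ has density $\mathsf p_h$ with respect to standard Gaussian measure. Suppose also that, uniformly in $h,h'$,

$$\int\mathsf p_h\mathsf p_{h'}\le\exp\Big(\frac{\gamma\,(h\cdot h')^2}{2p}+o(n)\Big),\qquad\text{where }\ \gamma\theta\alpha\sigma^4<1.\tag{11}$$

Restrict to $\|h\|^2\le(1+\varepsilon)\theta\sigma^2n$, which holds whp. Given $r$, the coordinates of $h$ are independent and sub-Gaussian with variance proxy $\sigma^2$. For restricted $h'$ and small $\varepsilon$,

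$$\mathbb E_h\exp\frac{\gamma(h\cdot h')^2}{2p}\le\big(1-\gamma\sigma^2\|h'\|^2/p\big)^{-1/2}\le C .$$

The restricted mixture of the $\mathsf p_h$ thus has second moment $e^{o(n)}$. By Cauchy–Schwarz, it gives mass at most $e^{-cn/2+o(n)}$ to $\mathcal B_r$. Hence $\tilde V$ is quiet.

**Step 2: case (a).** Take $\tilde V=[h+\zeta,V^\circ]\,O$, with $O$ an independent Haar orthogonal matrix. The rotation does not affect $\Gamma$.

Under $\mathbb P'$, $\tilde V$ is a standard Gaussian matrix plus $he^T$, with $e$ uniform on the unit sphere. The usual computation (as in [12]) gives

$$\int\mathsf p_h\mathsf p_{h'}=\mathbb E\,e^{(h\cdot h')(e\cdot e')}\le e^{(h\cdot h')^2/(2p)}.$$

This is (11) with $\gamma=1$. The remaining hypotheses follow from (2) and standard norm bounds.

**Step 3: the construction in case (b).** Clipping $h_i$ at a high level preserves its sub-Gaussian bound. By Hölder's inequality, it changes $\mathcal Q_h$ arbitrarily little, uniformly on $\mathcal U$. So we may assume that $h$ is bounded.

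For $1\le m\le L$, let $\tau_m=(m-1)/L$ and $N_m\sim\mathcal N(0,\tau_m)$. Choose a fixed $L$ and bounded Lipschitz functions $\omega_m$ with $\mathbb E\,\omega_m(N_m)=0$ and

$$\frac1L\sum_m\mathbb E\big[\omega_m(N_m)e^{bN_m-b^2\tau_m/2}\big]=1,\qquad\gamma:=\frac1L\sum_m\mathbb E\,\omega_m(N_m)^2<\frac1{\theta\alpha\sigma^4}.\tag{12}$$

To obtain them, truncate, recenter and rescale the functions $(e^{bx-b^2\tau_m/2}-1)/\nu_b$. Since $\int_0^1(e^{b^2\tau}-1)\,d\tau=\nu_b$, this brings $\gamma$ arbitrarily close to $1/\nu_b$.

Split $V^\circ=[V_1,\dots,V_L]$ into blocks of $p_m=p/L+O(1)$ columns, and set

$$B_m=(V_mV_m^T-p_mI)/\sqrt p .$$

We construct the blocks $\tilde V_m$ in order, and define $\tilde B_m$ from them in the same way. Let $\Omega_m$ have zero diagonal and off-diagonal entries $\omega_m\big(\sum_{l<m}(\tilde B_l)_{ij}\big)$. Replace $\Omega_m$ by zero unless

$$\|\Omega_m\|_{\rm op}\le\varepsilon_nn,\qquad\big\|\big((\Omega_m)_{ij}^2-\mathbb E\,\omega_m(N_m)^2\big)_{ij}\big\|_{\rm op}\le\varepsilon_nn,\tag{13}$$

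where $\varepsilon_n\to0$ slowly. Then put

$$(M_m)_{ij}=\frac{h_ih_j(\Omega_m)_{ij}}p,\qquad\tilde V_m=(I+M_m)^{1/2}V_m .$$

We always have $|(M_m)_{ij}|\le C/p$, $\|M_m\|_F\le C$ and $\|M_m\|_{\rm op}\le C\varepsilon_n$.

**Step 4: this matrix is quiet.** Given $h$ and the earlier blocks, the columns of $\tilde V_m$ are independent $\mathcal N(0,I+M_m)$. The matrix $\Omega_m$ is a function of the earlier observed blocks alone.

Let $M_m'$ correspond to $h'$. Integrating the product of the two conditional densities over block $m$ gives $\det(I-M_mM_m')^{-p_m/2}$. Since $\|M_mM_m'\|_F\le C\varepsilon_n$, (13) yields

$$-\log\det(I-M_mM_m')=\operatorname{tr}M_mM_m'+o(1)\le\frac{(h\cdot h')^2}{p^2}\,\mathbb E\,\omega_m(N_m)^2+o(1).$$

The bound is uniform in $h$, $h'$ and the earlier blocks. Integrating from the last block to the first proves (11).

**Step 5: its effect on the cost.** With $S_m=(I+M_m)^{1/2}-I$,

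$$\sqrt p\,(\tilde B_m-B_m)=p_mM_m+\sqrt p\,(S_mB_m+B_mS_m+S_mB_mS_m).\tag{14}$$

Whp $\|B_m\|_{\rm op}\le C\sqrt n$, and so $\|\tilde B_m-B_m\|_F\le C\sqrt n$. Any finitely many entries $(B_l)_{ij}$, $i<j$, converge to independent $\mathcal N(0,1/L)$ variables. By (5) and the Lipschitz property of $\omega_m$, both norms in (13) are $o_P(n)$, with bounds independent of $\varepsilon_n$. We choose $\varepsilon_n$ so that (13) holds whp.

The rows of $S_m$ have norm $O(p^{-1/2})$. Given $M_m$, each entry of (14) is therefore a sum of $p_m$ independent variables, with means $O(1/p)$ and sub-exponential norms $O(p^{-1/2})$. These entries have bounded moments, and whp all are $O(\log n)$.

It follows that $\Gamma(\tilde V)$ is close, the norm bounds of Lemma 5 hold, and $E$ is tame. Moreover, $E$ equals the sum of (14) over $m$, up to a uniform $o(1)$. Since $\|S_m-M_m/2\|_F\le C\varepsilon_n$, we obtain, up to $o_P(n)$ in Frobenius norm,

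$$E_{ij}=\sum_m\Big[\frac{h_ih_j}L\,\omega_m\Big(\sum_{l<m}(B_l)_{ij}\Big)+\frac{(H_m)_{ij}+(H_m)_{ji}}2\Big],\qquad H_m=\sqrt p\,M_mB_m .\tag{15}$$

We claim that $\phi(\Gamma^\circ_{ij})(H_m)_{ij}\simeq0$ for continuous $\phi$ of at most exponential growth. We may take $\phi$ bounded and uniformly continuous, and replace $\Gamma^\circ$ by $\sum_lB_l$. Let $q_i$ be row $i$ of $\sqrt pM_m$. Then

$$(H_m)_{ij}=p^{-1/2}\sum_{v}\big[(q_i\cdot v)(e_j\cdot v)-q_i\cdot e_j\big],$$

where $v$ runs over the columns of $V_m$. These columns are independent of $M_m$. We have $\|q_i\|\le C$ and $|q_i\cdot e_j|\le Cp^{-1/2}$. By exchangeability,

$$\mathbb E(q_1\cdot q_3)^2\le C\,\mathbb E\|M_m^2\|_F^2\to0 .$$

Condition on $h$ and all $V_l$ with $l\ne m$. By the central limit theorem, the entries of $H_m$ and $B_m$ at positions $12,32,34,14$ are asymptotically jointly centered Gaussian. By Wick's formula and the preceding bounds, the covariance of $(H_m)_{12}$ with each of the other seven tends to zero. The four-cycle expectation in (5) therefore vanishes, which proves the claim.

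Applying (5) to the first term of (15) now gives

$$\phi(\Gamma^\circ_{ij})E_{ij}\simeq h_ih_j\cdot\frac1L\sum_m\mathbb E\big[\omega_m(N_m)\,\phi(N_m+N_m')\big],$$

where $N_m'\sim\mathcal N(0,1-\tau_m)$ is independent of $N_m$. For $\phi(x)=e^{bx-b^2/2}$, the constant equals $1$ by (12). Thus Lemma 4(b) applies with $f=h$. □

### 3.7. End of the proofs

*Proof of Theorem 1.* Let $u$ be a centered global minimizer with the largest separation.

**The minimizer is nearly optimal for noise.** Let $u^\circ$ minimize $\Lambda_\circ$ on $\mathcal U$. The signs of the $\xi_i$ are independent of $(r,V^\circ,|\xi|)$, so $\mathcal Q_\xi(u^\circ)\to0$ by (7). Comparing $u$ with $u^\circ$ through Lemma 4(b) gives

$$\mathcal E(u)+\mathcal Q_\xi(u)\le o_P(1).\tag{16}$$

Take $\mathcal I=[t_0,\infty)$ and a small $\varepsilon>0$. By (1), one of the following applies.

- If $\theta_b\alpha\lambda^2<1$, write $\sqrt{1+\varepsilon}\,z_{i1}=\zeta_i+\sqrt\varepsilon\,\zeta_i'$ with independent standard Gaussians. Use Proposition 1(a) with $a=\sqrt{(1+\varepsilon)\lambda}$ and $a'=\sqrt\varepsilon$.
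- If $\theta_b\alpha(1+\lambda)^2<\nu_b$, use Proposition 1(b) with $h_i=\sqrt{1+\varepsilon}\,\xi_i\mathbf 1_{t_i\ge t_0}$.

In both cases,

$$\sqrt{1+\varepsilon}\,\xi_i-f_i=(as_i+a'\zeta_i')\mathbf 1_{t_i<t_0}.$$

By Lemma 3, the right side has zero conditional mean given $(t,u)$ under every limit law. By (7) and Proposition 1,

$$\mathcal E(u)+(1+\varepsilon)\mathcal Q_\xi(u)\ge-o_P(1).\tag{17}$$

Multiplying (16) by $1+\varepsilon$ and subtracting (17) gives $\varepsilon\,\mathcal E(u)\le o_P(1)$. So, for some deterministic $\delta_n\to0$, whp $u$ belongs to

$$\mathcal G=\{v\in\mathcal U:\ \mathcal E(v)\le\delta_n\}.$$

This set depends only on $(r,V^\circ)$, and is therefore independent of $s$.

**No element of $\mathcal G$ correlates with the labels.** Let $v\in\mathcal G$ maximize $\|\operatorname{av}s_iv_i\|$. Apply Proposition 1(a) with small $a>0$, $a'=0$ and a fresh $\zeta$. By (7), every limit law of $(t_i,s_i,v_i)$ satisfies

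$$\iint_{t,t'\in\mathcal I}ss'\,W(t,t')\,k(v,v')\ \ge0\tag{18}$$

for $\mathcal I=\mathbb R$ and for all intervals with rational endpoints. Here $k(v,v')=\ell(b\|v-v'\|^2)/b$, read as $\|v-v'\|^2$ when $b=0$.

If $b=0$, the choice $\mathcal I=\mathbb R$ gives $-2\|\mathsf E\,sv\|^2\ge0$.

If $b>0$, let $\eta_t=\mathsf E[s\,\delta_v\mid t]$, a signed measure of total mass zero. Shrinking $\mathcal I$ in (18), Lebesgue differentiation gives $\iint k\,d\eta_t\,d\eta_t\ge0$ for almost every $t$. For symmetric SNE, this integral is $-2\|\int v\,d\eta_t\|^2$. For t-SNE, use

$$\log(1+x)=\int_0^\infty(1-e^{-\tau x})\,e^{-\tau}\,\frac{d\tau}\tau .$$

Gaussian kernels are strictly positive definite, so the inequality forces $\eta_t=0$.

In every case $\mathsf E\,sv=0$. By bounded convergence, $\mathbb E\sup_{v\in\mathcal G}\|\operatorname{av}s_iv_i\|\to0$.

Maurer's contraction inequality [19] states that, for a $1$-Lipschitz $\phi:\mathbb R^2\to\mathbb R$ and independent uniform signs $s_i,s_{i1},s_{i2}$,

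$$\mathbb E\sup_{v\in\mathcal G}\sum_is_i\phi(v_i)\le\sqrt2\;\mathbb E\sup_{v\in\mathcal G}\sum_i(s_{i1}v_{i1}+s_{i2}v_{i2}).$$

We apply it conditionally on $\mathcal G$, and the right side is $o(n)$. The supremum on the left is at least its value at $u^\circ$, which is $o(n)$ in $L^1$. Taking $\pm\phi$ gives $\operatorname{av}s_i\phi(u_i)\to0$ in probability.

Hence $s$ and $u$ are independent under every limit law. The moment bound in $\mathcal U$ turns this into convergence to zero of the $W_1$ distance between the two rescaled clusters. By Lemma 3, the rescaled radius does not vanish. So $\operatorname{sep}(Y)\to0$. □

*Proof of Theorem 2(ii).* Expansion (8) also holds for $\Lambda_\circ$. With $b_n=p^{-1/2}$, the array $A$ equals $G$ minus its row mean (its global mean for MN), up to $O(p^{-1/2})$ in empirical $L^2$.

Whp $\|\Gamma^\circ\|_{\rm op}\le C\sqrt n$, while $D$ has rank at most four and $\|D\|_F\le Cn$. So $\Gamma^\circ$ and its means contribute $O(p^{-1/2})$ to $\langle AD\rangle$. Thus (9) holds for $\Lambda_\circ$ on $\mathcal U$ with error at most $C/\sqrt p$ whp. The constant depends only on $\alpha$, because $\lambda$ changes the entries of $G$ only by $o(1)$ and the $r_i$ by a factor $1+o(1)$.

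Taking $C_0$ large enough, we have $u^\star\in\mathcal U$ and $\mathcal E(u^\star)\le C$. Uniformly on $\mathcal U$,

$$\mathcal Q_\xi(u)=-2\|\operatorname{av}\xi_iu_i\|^2+o_P(1).$$

In particular, $\mathcal Q_\xi(u^\star)\to-c\lambda$ for some $c>0$ independent of $\lambda$. By Lemma 4(b), every centered minimizer then satisfies $2\|\operatorname{av}\xi_iu_i\|^2\ge c\lambda-C$ whp.

Cauchy–Schwarz gives $\|\operatorname{av}z_{i1}u_i\|\le C$. For large $\lambda$, it follows that $\|\operatorname{av}s_iu_i\|\ge c'>0$. The distance between the cluster means is a lower bound for $W_1$, and the rescaled radius is bounded. □

## 4. CONCLUDING REMARKS

On two balanced Gaussian clusters, at perplexity proportional to $n$, exact minimization of the planar t-SNE cost can erase structure that PCA displays. The loss is a property of the cost function, so a better optimizer cannot repair it. Narrow bandwidths add nonlinear kernel noise, while wide bandwidths collapse half of the sample. The row normalization that [3] found preferable for noiseless clusters does not prevent this collapse.

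We do not claim that (1) is sharp, and we have proved recovery at a large constant signal only for the bandwidth of [3]. Our results do not cover sublinear perplexity, the local minima reached by gradient descent, or structure at a vanishing fraction of the picture's scale. It is also open whether doubly stochastic affinities [20], which suppress the effect of the norms, attain the PCA threshold at wide bandwidth.
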